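# Hedging Paths in Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether an efficient algorithm for the online shortest path problem can have optimal regret, within a constant factor, on every directed graph. The offline problem is easy, and Component Hedge handles cycles by passing from paths to flows. Nevertheless, efficiency has a price. On graphs with $d$ edges and loss budget at least $d^2$, a restarted Component Hedge is always within a factor $O(\sqrt{\ln d})$ of the minimax regret. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient algorithm improves the order of this factor. If one-way functions exist, even unlimited preprocessing of the graph does not help. We also show, without any assumption, that Component Hedge loses the same factor on some graphs for every prior distribution on paths. This answers a question of Koolen, Warmuth and Kivinen.

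## 1 Introduction

We study how closely an efficient algorithm can approach the best possible regret for learning paths in a given directed graph. In each trial the algorithm picks a random path from the source to the sink. Every edge then receives a loss in $[0,1]$, and the algorithm pays for the edges it picked. Its regret is its total expected loss minus the loss of the best path.

Efficient algorithms for this problem go back to [TW03, KV05]. Koolen, Warmuth and Kivinen [KWK10] removed a range factor from the earlier bounds with *Component Hedge* (CH). They noticed that on graphs with cycles, a compact description of the convex hull of the paths would solve the longest path problem. So they run CH on unit flows and discard the cycles. For any given prior this leaves the regret bound intact. They left open whether CH is optimal within a constant factor on all graphs.

Their detour suggests a further question. *Has the hardness of long paths really been avoided, or does it return when we ask for the optimal regret of the graph at hand?*

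Later work does not settle this. The minimax regret over the worst concept class is known, and exponential weights and standard versions of Follow the Perturbed Leader can miss it [ABL14, CoH15]. On acyclic graphs, Hedge is efficient and optimal when the loss of each whole path, rather than each edge, is bounded [FMJ+25]. For symmetric action and loss sets, a regularizer that is optimal within a constant factor can be computed in exponential time [GSJ24]. That paper also shows that checking a regularizer is hard, which does not rule out efficient learners. Computational lower bounds for learners are known for cryptographic concept classes [Blu94], for unstructured experts behind an oracle [HK16], and for paths whose edges may be unavailable [KLP16]. We know of none for the plain shortest path problem with full information.

**Our contribution** The hardness does return, and it costs a factor of order exactly $\sqrt{\ln d}$. We measure regret in terms of a bound $L\ge d^2$ on the loss of the best path.

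- An efficient algorithm is within $O(\sqrt{\ln d})$ of the minimax regret on every graph (Theorem 1).
- On some graphs CH is off by $\Omega(\sqrt{\ln d})$, for every learning rate and every prior in the convex hull of the paths (Theorem 4).
- Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every efficient algorithm is off by $\Omega(\sqrt{\ln d})$ on some graphs. If one-way functions exist, a single sequence of graphs defeats all polynomial-size circuits (Theorem 7).

The main tool is a *lock*, a gadget that forces a path to return through the position by which it entered. It extends the switch of Fortune, Hopcroft and Wyllie [FHW80] from two positions to many. Locks let us hide which of many parallel routes leads deeper into the graph. Their cycles also allow an unbounded learner to hedge over the positions almost for free.

**Paper outline** Section 2 gives the setup and the upper bound. Section 3 develops locks. We apply them to CH in Section 4 and to all efficient algorithms in Section 5. Section 6 lists open problems.

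## 2 Component Hedge on an arbitrary graph

**Prediction task** Fix a directed graph $G$ with $d$ edges, a source $s$ without incoming edges, and a sink $t$ without outgoing edges. Parallel edges are allowed. A *path* is a simple path, from $s$ to $t$ unless other endpoints are named, and we assume that one exists. We identify paths with their incidence vectors. Since losses are nonnegative, playing walks brings no advantage.

The algorithm is given $G$ and an integer *budget* $L$. Its *regret* is the supremum of its expected regret over all finite loss sequences on which some path has total loss at most $L$. The *minimax regret* $V(G,L)$ is the infimum of this quantity over all algorithms. An algorithm is *efficient* if trial $\tau$ takes time polynomial in $d$, $\tau$ and $\ln L$.

### 2.1 Component Hedge

CH has a prior $w^0\in\mathbb R_+^d$ and a learning rate $\eta>0$. After cumulative loss $\Lambda\in\mathbb R_+^d$, its weight vector is

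$$
\operatorname*{argmin}_{\text{unit flows } w}\ \triangle(w\|w^0)+\eta\, w\cdot\Lambda,
\qquad
\triangle(w\|w^0)=\sum_e\Big(w_e\ln\frac{w_e}{w^0_e}+w^0_e-w_e\Big). \tag{1}
$$

This agrees with the trial-by-trial update of [KWK10]. Each projection there rescales edges by ratios of node factors, which changes the objective by a constant on unit flows. CH decomposes its flow into paths and cycles, discards the cycles and samples a path. We regard the convex program (1) as efficiently solvable. An $\ell_1$ error of $\tau^{-2}$ in trial $\tau$ adds only $O(1)$ to the regret.

Write $\ell_P$ for the total loss of path $P$. The bound of [KWK10, Sections 2.2 and 3.4] is

$$
\mathbb E[\ell_{\mathrm{CH}}]\ \le\ \frac{\eta\,\ell_P+\triangle(P\|w^0)}{1-e^{-\eta}}\ \le\ (1+\eta)\Big(\ell_P+\frac{\triangle(P\|w^0)}{\eta}\Big). \tag{2}
$$

The prior need not be a flow, since projecting it can only decrease $\triangle(P\|w^0)$. Hedge [FS97] on $q$ experts with loss range $[0,U]$ satisfies (2) with $U\ln q$ in place of the relative entropy.

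### 2.2 Regret bounds

Call an edge *avoidable* if some path misses it. This is easy to test. Let $K$ be the largest number of avoidable edges on a path. Computing $K$ is a longest path problem, but our algorithm does not need to know it.

**Theorem 1** *For every graph and every $L\ge d^2$ we have $V(G,L)\ge\frac18\sqrt{LK}$, and an efficient algorithm has regret $O(\sqrt{LK\ln d})$.*

**Proof:** We may assume that there are at least two paths, so that every path has an avoidable edge.

*Upper bound.* Give prior weight $1/d$ to avoidable edges and $1$ to the others. A path with $k$ avoidable edges then has $\triangle(P\|w^0)\le k\ln d$.

Proceed in epochs with guesses $\kappa=1,2,4,\dots$. In each epoch run CH afresh with $\eta=\sqrt{\kappa\ln d/L}$. After every trial compute a shortest path for the losses of the current epoch. End the epoch if that path has more than $\kappa$ avoidable edges. Thus $\kappa<2K$ throughout.

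Apply (2) to the shortest path computed just before the last trial of an epoch. Up to that point the epoch has regret at most $2\sqrt{L\kappa\ln d}+\kappa\ln d$, and the last trial adds at most $K$. Summing over epochs and using $K\ln d\le L$ gives the claim.

*Lower bound.* Let $P$ have $K$ avoidable edges. A *bypass* is a path from a node of $P$ to a later one, with no edge or interior node on $P$. It *covers* the edges of $P$ between its endpoints. Each avoidable edge $e$ of $P$ is covered: follow a path that misses $e$ until it first meets $P$ beyond $e$, and keep the part since its previous visit to $P$.

Choose a smallest family of bypasses covering these edges, and order it along $P$. Its members have disjoint interiors, since two that meet could be merged. Members two or more apart cover disjoint sets of edges, since otherwise a member between them is redundant. So either the odd or the even members cover disjoint stretches, with $k\ge K/2$ edges in total. Keep only those members.

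Let $p=1/(2k)$ and play $2L$ independent trials with the following losses.

- With probability $p$, all $k$ covered edges get loss $1$.
- The first edge of a kept bypass covering $k_i$ edges gets loss $pk_i$.
- Edges outside $P$ and the kept bypasses get loss $1$.

All other losses are zero. Every path has expected loss at least $1/2$ per trial, so every algorithm has expected total loss at least $L$. The path taking all kept bypasses has loss exactly $L$, so the budget is respected.

The loss of $P$ is $L+kY$, where $Y$ is a centered binomial variable of variance $\nu=2Lp(1-p)\ge L/(2k)\ge1$. Since $\mathbb E Y^4\le \nu+3\nu^2\le4\nu^2$, Hölder's inequality gives $\mathbb E|Y|\ge\sqrt\nu/2$. The regret is therefore at least $\frac k2\mathbb E|Y|\ge\frac18\sqrt{LK}$. ■

## 3 Locks

The hardness proof for two disjoint paths [FHW80] uses nested switches, in which the beginning and the end of a routing constrain each other. We use the same principle, but we need many positions, each with its own entrance.

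### 3.1 Dials

For $n\ge2$, an *$n$-dial* has nodes $u_x$, $v_x$ and $c_{k,x}$, with *index* $x\in\mathbb Z_n$ and $1\le k\le n-1$. Its edges are

$$
c_{k,x}\to c_{k+1,x}\ \ (\textit{straight}),\qquad c_{k+1,x}\to c_{k,x+1}\ \ (\textit{slanted})\qquad\text{for }k\le n-2,
$$

$$
c_{n-1,x}\to u_x\to v_x\to c_{n-1,x+1}.
$$

Let $D$ be a graph that contains the dial as an induced subgraph, with its source $s'$ and sink $t'$ outside the dial. We require that other edges enter the dial only at the nodes $u_x$ and leave it only at the nodes $v_x$.

To *lock* the dial, add a new source $s$ and a new sink $t$. For every $x$, add a fresh path from $s$ to $c_{1,x}$, called *spoke* $x$, and the three edges

$$
c_{1,x}\to t,\qquad u_x\to s',\qquad t'\to v_x .
$$

The *way in* and the *way out* at position $x$ are

$$
\begin{aligned}
\mathrm{In}_x&:\quad s,\ \text{spoke }x,\ c_{1,x},\ c_{2,x},\dots,c_{n-1,x},\ u_x,\ s',\\
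\mathrm{Out}_x&:\quad t',\ v_x,\ c_{n-1,x+1},\ c_{n-2,x+2},\dots,c_{1,x+n-1},\ t.
\end{aligned}
$$

They are disjoint. Let $D^x$ be $D$ without the dial nodes on these two ways.

**Lemma 2** *(a) Every path in the locked graph is of one of two kinds. Either it* turns back*, visiting only dial nodes between its spoke and $t$. Or it* opens the lock at some position $x$*, and consists of $\mathrm{In}_x$, a path of $D^x$, and $\mathrm{Out}_x$. Conversely, every such concatenation is a path.*

*(b) The part of the dial that remains in $D^x$ has a path from $u_{z+1}$ to $v_{z-1}$ if and only if $z=x$.*

**Proof:** (a) Consider the maximal runs of consecutive $c$-nodes on a path. If there is only one, the path turns back. Otherwise the first run goes from $k=1$ to $k=n-1$ and is followed by a $u$-node. The last run is preceded by a $v$-node and goes from $k=n-1$ to $k=1$.

Unroll the index by drawing $c_{k,x}$ at all points $(x+jn,k)$, $j\in\mathbb Z$, of the strip $\mathbb R\times[1,n-1]$. Draw the straight and slanted edges as line segments. No two of them cross.

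Lift the first run to a curve from $(x,1)$ to $(x',n-1)$, so that $x'\ge x$. Lift the last run to a curve from $(y,n-1)$ to $(y',1)$ with $x'<y<x'+n$. It has at least $n-2$ slanted edges, so $y'\ge y+n-2$. It is also disjoint from the first curve shifted by $n$. Disjoint curves across a strip have their endpoints in the same order on both sides, so $y'<x+n$. Hence

$$
x+n-1\ \ge\ y'\ \ge\ y+n-2\ \ge\ x'+n-1\ \ge\ x+n-1 .
$$

Equality holds throughout. So the first run has only straight edges, and the last starts at index $x+1$ and has only slanted edges.

The path thus follows $\mathrm{In}_x$ up to $u_x$, and $\mathrm{Out}_x$ from $v_x$ onward. If it uses the edge $u_x\to v_x$, it turns back. Otherwise it uses $u_x\to s'$ and $t'\to v_x$, and the part in between lies in $D^x$. The converse is immediate.

(b) Every dial edge increases the index by $0$ or $1$. A path from $u_{z+1}$ to $v_{z-1}$ therefore visits every index other than $z$. All nodes of index $x$ have been removed, so $z=x$. For $z=x$, take $u_{x+1},v_{x+1},c_{n-1,x+2},u_{x+2},\dots,v_{x-1}$. ■

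**Switches** A *switch* is a $2$-dial whose spokes are single edges. At position $b$, all that remains of it is the edge $u_{1-b}\to v_{1-b}$. To make two edges $e_0,e_1$ *exclusive*, we add a switch and subdivide each $e_b$ so that it runs through $u_b\to v_b$. Position $b$ then *closes* $e_b$. An edge may run through several switches, and it is *open* if none of them closes it.

Disjoint dials can be locked one after another, each lock enclosing the earlier ones. Suppose we lock $m$ switches of $D$. By Lemma 2, a path either turns back at one of them, or opens them all with some *setting* $\sigma\in\{0,1\}^m$ and runs through the remaining graph $D^\sigma$. Fewer than $2^{m+2}$ paths turn back, and each has at most $6m$ edges. The ways in and out of a setting have $6m$ edges in total.

### 3.2 Hedging over settings

Running Hedge over the settings would multiply their logarithmic count by the length of the longest path. The next lemma avoids this range factor. Two paths with different settings cross, and the crossing gives a shortcut that skips $D$.

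**Lemma 3** *Let $G$ arise from $D$ by locking $m\ge1$ switches. Let $B\ge m^2$ bound the length of every path of $G$. Suppose that for every setting $\sigma$ there is a prior $w^\sigma$ with $\triangle(P\|w^\sigma)\le B$ for all paths $P$ of $D^\sigma$. Then $V(G,L)=O(\sqrt{LB})$ for all $L\ge B^2$.*

**Proof:** Let $\eta=\sqrt{B/L}\le1$. Say that an algorithm *tracks* a comparator if its expected loss is always at most $(1+\eta)(\ell+17B/\eta)$, where $\ell$ is the expected loss of the comparator. Since $B/\eta=\eta L=\sqrt{LB}$, it suffices to reach every path by a chain of at most three tracking steps.

For each $\sigma$ such that $D^\sigma$ has a path, let $\mathrm{CH}_\sigma$ run CH on $D^\sigma$ with prior $w^\sigma$ and add the ways in and out. By (2) it tracks every path with setting $\sigma$. Likewise, Hedge over the paths that turn back tracks each of them. Below we construct a master that tracks every $\mathrm{CH}_\sigma$. A final Hedge over two experts, the master and the previous Hedge, then completes the chains.

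Let $\gamma=1/(24\sqrt L)$. The master weighs $\sigma$ in proportion to $e^{-\gamma\ell_\sigma}$, where $\ell_\sigma$ is the past expected loss of $\mathrm{CH}_\sigma$. It draws two settings $\sigma,\sigma'$ independently from these weights.

- If $\sigma=\sigma'$, it follows $\mathrm{CH}_\sigma$.
- Otherwise it takes the way in of $\sigma$ up to its $c$-node in the outermost switch where the settings differ. That node lies on the way out of $\sigma'$, which the master follows to the sink.

Fix a trial. Split the expected loss of $\mathrm{CH}_\sigma$ as $X_\sigma=f_\sigma+h_\sigma\le B$, where $f_\sigma\le6m$ is incurred on the ways in and out. Since $\sigma$ and $\sigma'$ have the same distribution, the master's expected loss is at most

$$
Z=\mathbb E f_\sigma+\mathbb E[\mathbf 1_{\sigma=\sigma'}h_\sigma].
$$

We have $\operatorname{Var}f\le6m\,\mathbb Ef$ and

$$
\operatorname{Var}h=\tfrac12\mathbb E(h_\sigma-h_{\sigma'})^2\le B\,\mathbb E[\mathbf 1_{\sigma\ne\sigma'}h_\sigma].
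$$

Now use $e^a\le1+a+a^2$ for $a\le1$, together with $2\gamma B\le1$ and $12\gamma m\le\eta/2$:

$$
\begin{aligned}
-\tfrac1\gamma\ln\mathbb E e^{-\gamma X}
&\ge\ \mathbb EX-\gamma\operatorname{Var}X\\
&\ge\ (1-12\gamma m)\,\mathbb Ef+\mathbb Eh-2\gamma B\,\mathbb E[\mathbf 1_{\sigma\ne\sigma'}h_\sigma]
\ \ge\ (1-\eta/2)\,Z .
\end{aligned}
$$

Summed over trials, the left side telescopes. For every $\sigma$, the sum is at most the total loss of $\mathrm{CH}_\sigma$ plus $m\ln2/\gamma\le17B/\eta$. Since $1/(1-\eta/2)\le1+\eta$, the master tracks every $\mathrm{CH}_\sigma$. ■

## 4 Lower bound for Component Hedge

Let $N\ge16$, $m=\binom N2$ and $R=m^2$. Join a source to a sink by $N$ disjoint routes, each consisting of a *segment* of $R$ edges and one final edge. Make every two final edges exclusive, and lock all $m$ switches.

In the resulting graph $G$, each setting leaves at most one route open. Paths have at most $2R$ edges, and $NR\le d\le N^5$.

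**Theorem 4** *For this graph and every $L\ge d^2$ we have $V(G,L)=O(\sqrt{LR})$. CH has regret $\Omega(\sqrt{LR\ln d})$ for every prior in the convex hull of the paths, every learning rate and every decomposition rule.*

**Proof:** Each $D^\sigma$ has at most one path, which can serve as its own prior. So Lemma 3 with $B=2R$ gives the first claim.

*Reduction to two paths.* One of the two edges into $t$, say $q=(c_{1,b}\to t)$, has prior weight at least $1/2$. Position $b$ of the outermost switch closes one route. Since no path uses two segments, one of the other routes has prior weight at most $1/(N-1)$ on its segment.

Let $P$ be a path through this route with outermost position $b$, and let $Q$ be the path $s\to c_{1,b}\to t$. They share their first edge. The path $P$ has $k$ further edges, where $R\le k\le2R$. If the prior vanishes somewhere on $P$, then CH never plays $P$, and charging all edges off $P$ makes its regret unbounded. So assume that the prior is positive on $P$.

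Begin with many trials that give loss $1$ to all edges outside $P\cup Q$. The optimal value in (1) stays bounded as their number grows. Hence the weights in each later trial converge to the minimizer of (1) among the flows $pP+(1-p)Q$. Every other path and every cycle uses an outside edge. So under any decomposition rule, the probability of playing $P$ converges to $p$, and it suffices to analyze this limit.

Differentiating (1) in $p$ gives

$$
g(p):=k\ln p-\ln(1-p)=\theta+\eta(\ell_Q-\ell_P),
\qquad \theta=\sum_{e\in P\setminus Q}\ln w^0_e-\ln w^0_q .
$$

The function $g$ is increasing, and $\theta\le\ln2-R\ln(N-1)$. Therefore $g(\frac12)-\theta\ge R\ln\frac{N-1}4$.

*First stage.* Put total loss $(g(\frac12)-\theta)/\eta$ on $q$, in steps of at most $1$. Throughout, $p\le\frac12$. So CH pays at least half of this loss, while $P$ pays nothing. At the end $p=\frac12$.

*Second stage.* Play $\lfloor L/k\rfloor$ rounds. Each round has one trial with loss $1$ on all of $P\setminus Q$, followed by $k$ trials with loss $1$ on $q$. The path $P$ pays $k$ per round and stays within the budget.

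If $g(p)=g(\frac12)-x$, then $4p(1-p)\le1$ gives $(k+1)\ln(2p)\le-x$. So in each round CH pays more than $P$ by at least

$$
\frac12\sum_{i=1}^k\big(1-e^{-\eta i/(k+1)}\big)\ \ge\ \frac k4\,(1-e^{-\eta}).
$$

Together the two stages force regret at least

$$
\frac R{2\eta}\ln\frac{N-1}4+\frac L8(1-e^{-\eta}).
$$

This is $\Omega(\sqrt{LR\ln N})$. For $\eta\le1$ use the inequality of arithmetic and geometric means, and for $\eta>1$ use $L\ge R\ln N$. ■

A prior outside the hull cannot repair the bound (2) either. Choose one path per route and let $w$ be their average. For any $w^0$, the average of $\triangle(P\|w^0)$ over these paths is $\triangle(w\|w^0)+\sum_e w_e\ln(1/w_e)\ge R\ln N$.

## 5 Lower bounds for efficient algorithms

We now build a tower of $N$ levels, each offering $N$ long spokes. Only one spoke per level allows a path to continue to the next level. A learner who knows these spokes pays for the choice among $N$ alternatives once, at the last level that the best path reaches. We show that a learner who cannot compute them pays at every level.

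### 5.1 The tower

Let $N\ge256$ be a power of two. A *puzzle* is a Boolean circuit $F(y,a)$ of size polynomial in $N$, with output in $\mathbb Z_N\cup\{\bot\}$. We call $a$ a *key* for the instance $y$ if $F(y,a)\neq\bot$. An instance is *unambiguous* if all its keys give the same output. If it has a key, that output is its *value* $x(y)$.

Encode $F$ in the standard way as a CNF formula whose satisfying assignments are the computations with output other than $\bot$. Include variables $z_x$ that are true exactly when the output is $x$. The bits of $y$ are the *public* variables, and all others are *private*. For each public variable, add a clause containing it and its negation.

**Blocks** We check the formula by exclusive edges, as in [GMO76]. Put one bundle of parallel edges per clause in series, with one edge labeled by each literal of the clause. Let $\alpha$ be the last node. Add an $N$-dial and an end node $\beta$. For each $x$, add edges $\alpha\to u_{x+1}$ and $v_{x-1}\to\beta$, both labeled $z_x$.

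Finally, make every two edges with contradictory labels exclusive. Each of these switches is public or private according to its variable. Nothing has been locked yet.

**Levels** Let $D_{N+1}$ be a single edge. For $j=N,\dots,1$, obtain $D_j$ in three steps.

1. Put a fresh block in series before $D_{j+1}$.
2. Lock the private switches of this block.
3. Lock its $N$-dial, using spokes of $R$ edges. These are the *spokes of level $j$*.

The *tower* $G$ is $D_1$ with all public switches locked. Call an edge *short* if it is not on a spoke of any level. The number $S$ of short edges does not depend on $R$, and we set $R=S^2$. Then $d=S+N^2R$ is polynomial in $N$.

Given instances $\mathbf y=(y_1,\dots,y_N)$, let $\sigma(\mathbf y)$ be the setting in which each public switch of block $j$ closes the label that is false under $y_j$. Let $G_{\mathbf y}$ be the subgraph of $G$ in which each public switch keeps only the spoke used by $\sigma(\mathbf y)$.

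**Lemma 5** *Let $L\ge(4NR)^2$.*

*(a) If $y_1,\dots,y_N$ are unambiguous, then CH with a suitable prior has regret $O(\sqrt{LNR})$ on $G_{\mathbf y}$.*

*(b) If all instances of the puzzle are unambiguous, then $V(G,L)=O(\sqrt{LNR})$.*

**Proof:** Fix a setting $\sigma$ of the public switches. No two open public labels in block $j$ contradict each other, so some instance $y_j$ makes them all true. For $\sigma=\sigma(\mathbf y)$ the given instances do so, because the added clauses ensure that every false public label is closed. Call spoke $x(y_j)$ of level $j$ *right*, if $y_j$ has a key. All other spokes are *wrong*.

Suppose that a path with setting $\sigma$ takes spoke $x$ of level $j$ and reaches $D_{j+1}$. By Lemma 2(a), it opens the dial of that level at position $x$, opens all its private switches, and crosses the block along open edges. The labels it uses extend to a satisfying assignment with public part $y_j$. So the edges by which it enters and leaves the dial are both labeled $z_{x(y_j)}$. Lemma 2(b) now gives $x=x(y_j)$.

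Thus a path uses at most one spoke per level, and only the last of them can be wrong. Give prior weight $1/N$ to the edges of wrong spokes and $1$ to all other edges. Bounding $\triangle(P\|w^0)$ by $\sum_{e\in P}\ln(1/w^0_e)+\sum_e w^0_e$, we get

$$
\triangle(P\|w^0)\ \le\ R\ln N+S+2NR\ \le\ 4NR .
$$

This also holds for paths that turn back at a public switch, since they use only short edges. Claim (a) follows from (2), and claim (b) from Lemma 3 with $B=4NR$. ■

### 5.2 A good learner solves puzzles

The adversary below plants a slightly better spoke at each level, following the familiar lower bound technique of [ACFS02]. It reveals the key of a level only after play at that level has ended.

**Lemma 6** *Let $\mu$ be a distribution on unambiguous instances that have keys, and let $L\ge(4NR)^2$. Suppose that an algorithm has regret at most $\frac18\sqrt{LNR\ln N}$ on $G$, or on all $G_{\mathbf y}$ with $y_1,\dots,y_N$ in the support of $\mu$. Suppose also that a randomized circuit of size $M$ simulates its first $L$ trials on binary losses. Then a circuit of size polynomial in $M$, $L$ and $N$ computes $x(y)$ with probability at least $1/(4\sqrt N)$ for $y\sim\mu$.*

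**Proof:** Draw $y_1,\dots,y_N$ independently from $\mu$. Let $a_j$ be the lexicographically first key of $y_j$, and let $x_j=x(y_j)$.

Define a path $P^\star$ as follows. It opens the public switches with setting $\sigma(\mathbf y)$. At level $j$ it takes spoke $x_j$ and closes the private labels that are false in the computation $F(y_j,a_j)$. It then crosses the block along the first true literal of each clause and the route of Lemma 2(b). By Lemma 2(a), this is a path in both $G$ and $G_{\mathbf y}$.

Let $\Pi_j$ be the prefix of $P^\star$ that ends at the source of $D_j$. It is computable in polynomial time from $\mathbf y$ and $a_1,\dots,a_{j-1}$. In particular, it does not require $a_j$ or $x_j$.

*The losses.* Set $T=\lfloor L/N\rfloor$ and $\epsilon=\sqrt{R\ln N/(8T)}\le1$. Play $N$ phases of $T$ trials. In each trial of phase $j$:

- Every edge that is not on $\Pi_j$, but leaves a node of $\Pi_j$ other than its last, gets loss $1$.
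- Each spoke of level $j$ is *hit* independently, and then all its $R$ edges get loss $1$. The probability of a hit is $(1-\epsilon)/R$ for spoke $x_j$ and $1/R$ for the others.
- All other edges get loss $0$.

The two-edge path that starts like $P^\star$ and turns back immediately has total loss $NT\le L$. So the budget is always respected.

The expected loss of $P^\star$ is $1-\epsilon$ per trial. Any path either departs from $\Pi_j$ or takes a spoke of level $j$. Its expected loss is therefore at least $1-\epsilon$, and at least $1$ unless it takes spoke $x_j$ of level $j$. By assumption the regret is at most

$$
\tfrac18\sqrt{LNR\ln N}\ \le\ NT\epsilon/2 .
$$

Hence in some trial of some phase $j$, the algorithm takes spoke $x_j$ of level $j$ with probability $q\ge1/2$.

*Removing the bias.* Change the experiment so that in phase $j$ all spokes are hit with probability $1/R$. Let $q_0$ be the probability of the same event after this change. Bounding relative entropy by $\chi^2$ divergence in each trial, the relative entropy of the original experiment with respect to the new one is at most $T\epsilon^2/(R-1)\le\frac14\ln N$. By data processing,

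$$
q\ln(1/q_0)-\ln2\ \le\ \tfrac14\ln N,
\qquad\text{and so}\qquad q_0\ge\frac1{4\sqrt N}.
$$

In the new experiment, the other instances, their keys, the hits and the algorithm's coins are all independent of $y_j$. Fix them so that the success probability stays at least $q_0$. Our circuit takes $y_j$ as input, builds the graph and the losses, and simulates the algorithm up to the chosen trial. It outputs the spoke taken at level $j$, if there is one. ■

### 5.3 Hardness

We use three published results.

- **[GL89]** Suppose that a procedure predicts $r\cdot a \bmod 2$ for uniform $r\in\{0,1\}^N$ with probability at least $\frac12+\delta$. Then, using it as an oracle, one can produce in time polynomial in $N$ and $1/\delta$ a list that contains $a$ with probability at least $\frac12$.
- **[VV86]** A randomized polynomial-time reduction keeps unsatisfiable formulas unsatisfiable, and makes satisfiable ones uniquely satisfiable with inverse polynomial probability.
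- **[HILL99]** One-way functions yield pseudorandom generators. We take both to be secure against polynomial-size circuits.

**Theorem 7** *(a) There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every efficient algorithm has regret greater than $c\sqrt{\ln d}\;V(G,L)$ on infinitely many graphs $G$, at budget $L=d^2$.*

*(b) If one-way functions exist, there are a constant $c>0$ and a sequence of graphs with $d\to\infty$ that have the following property. For every polynomially bounded budget $L\ge d^2$, every algorithm whose first $L$ trials are computed by polynomial-size randomized circuits has regret greater than $c\sqrt{\ln d}\;V(G,L)$ on all but finitely many of these graphs. The circuits may depend arbitrarily on the graph.*

**Proof:** In each part we fix a family of puzzles, so that $\ln d=O(\ln N)$. All our graphs have at least $N^2R\ge4NR$ edges. By Lemma 5 we can therefore choose $c$ such that

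$$
c\sqrt{\ln d}\;V\ \le\ \tfrac18\sqrt{LNR\ln N}
$$

on the graphs used below. An algorithm that violates the theorem then satisfies the assumptions of Lemma 6 with $M$ polynomial in $N$. This happens for all large $N$ in part (a), and for infinitely many $N$ in part (b).

(a) An instance is a pair $y=(\varphi,A)$. Here $\varphi$ is a CNF formula encoded in $N$ bits, and $A$ is a binary matrix with $\log_2N$ rows and $N$ columns. A key is a satisfying assignment $a$ of $\varphi$, padded with zeros to length $N$. The output is $Aa\bmod2$, read as an element of $\mathbb Z_N$. If $\varphi$ is uniquely satisfiable, then $y$ is unambiguous.

Let $\Phi$ be any nonempty set of uniquely satisfiable formulas. Apply Lemma 6 to the graphs $G_{\mathbf y}$, with $\varphi$ uniform in $\Phi$ and $A$ uniform. We obtain a polynomial-size circuit $H$. For at least a fraction $1/(8\sqrt N)$ of $\Phi$, it satisfies $H(\varphi,A)=Aa$ with probability $q\ge1/(8\sqrt N)\ge2/N$ over $A$.

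Fix such a formula. Given a uniform $r$, pick a uniform nonzero vector $b$ and a uniform $A$ subject to $b^\top A=r^\top$. Guess that $r\cdot a$ equals $b\cdot H(\varphi,A)$. Since $A$ is uniform and independent of $b$, the guess is correct with probability

$$
q+(1-q)\frac{N/2-1}{N-1}\ =\ \frac12+\frac{qN-1}{2(N-1)}\ \ge\ \frac12+\frac1{2N}.
$$

Apply [GL89], test the listed assignments, and fix the coins. This gives a polynomial-size circuit that solves at least a fraction $1/(16\sqrt N)$ of $\Phi$.

Now start with the set of all uniquely satisfiable formulas of this length, and repeat the construction on those still unsolved. There are at most $2^N$ formulas, so $O(N^{3/2})$ circuits solve them all. Combining this with [VV86], amplifying and fixing the coins gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.

(b) We use Naor's commitments [Nao91]. Let $\Gamma:\{0,1\}^N\to\{0,1\}^{3N}$ be a pseudorandom generator. Fix a string $\rho\in\{0,1\}^{3N}$ that is not of the form $\Gamma(r)\oplus\Gamma(r')$. One exists by counting.

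An instance lists the strings $\Gamma(r_i)\oplus b_i\rho$, where $b_1,\dots,b_{\log_2N}$ are the bits of some $x\in\mathbb Z_N$. A key consists of $x$ and the seeds $r_i$. The puzzle checks the key and outputs $x$. By the choice of $\rho$, all instances are unambiguous. Our graphs are the towers $G$ of these puzzles.

Let $\mu$ choose $x$ and the seeds uniformly. Replacing the outputs of $\Gamma$ by uniform strings makes the instance independent of $x$. So polynomial-size circuits compute $x$ with probability at most $1/N+N^{-\omega(1)}$. For large $N$ this contradicts Lemma 6. ■

The two parts place the difficulty differently. On the graphs of part (a), CH with the prior of Lemma 5 is optimal within a constant factor, by Theorem 1 and $K\ge NR$. Only finding that prior is hard. On the graphs of part (b), no prior or other advice of polynomial size suffices.

**Fixed horizon** Both lower bounds also hold when the number of trials is fixed instead of the budget. The adversary of Lemma 6 uses at most $L$ trials. Our graphs have a two-edge path, so their minimax regret over $L$ trials is at most $V(G,2L)=O(\sqrt{LNR})$.

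## 6 Conclusion

We determined the price of efficiency for learning paths in directed graphs at budgets $L\ge d^2$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the best ratio to the minimax regret that an efficient algorithm can guarantee is $\Theta(\sqrt{\ln d})$. Component Hedge is not optimal on every graph, but with restarts it attains this ratio.

**Open problems** Our locks rely on the hardness of two disjoint directed paths. That problem is tractable in undirected graphs and in planar directed graphs, and we do not know whether a gap remains there.

Theorem 1 assumes a large budget. We have not determined the best ratio for small budgets, including the noise-free case $L=0$, or for a fixed horizon.

Finally, Theorem 4 bounds the actual regret of CH only for priors in the hull of the paths. Priors that carry heavy circulations are covered by Theorem 7, under its assumptions, when the decomposition rule is efficient. An unconditional lower bound for such priors would have to exploit how the rule chooses which cycles to discard.
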